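\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Sparse Mixed Linear Regression without Invexity:\\ A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Barik and Honorio that a semidefinite lifting of sparse mixed linear regression recovers all labels and approximates both regression vectors. The theorem cannot be proved at full strength, because it is false: under its hypotheses no estimator recovers the labels, even up to a swap of the two classes. We give a short proof of a corrected version. At the true labels, the rank, support and error guarantees hold with the original constants, and $\calO(s^2\log d)$ samples per class replace $\calO(s^3\log^2 d)$. Under an explicit margin condition, the resulting point is a strict local minimizer. With a small-ball condition, comparable class sizes, a common regularizer and a margin that dominates the noise, it is the only global minimizer up to the swap. One elementary matrix inequality replaces the semidefinite dual certificate.
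\end{abstract}

\section{Introduction}

We consider $n$ observations, divided into two unknown classes $\calI_1$ and $\calI_2$, which follow the model
\begin{align}
\label{eq:model}
y_i = X_i^\T\beta_k^* + e_i, \qquad i\in\calI_k,\quad k\in\{1,2\}.
\end{align}
The vectors $\beta_1^*,\beta_2^*\in\real^d$ are sparse and $e_i$ is noise. \citet{BH22} estimate the classes and the vectors together by a non-convex program in two semidefinite matrices. Their main theorem (Theorem~4.6; we use the numbering of the arXiv version) makes two claims about the solution. Its labels are exact, and its matrices have rank one and encode accurate vectors on the true supports.

The theorem is false as stated, so we do not prove it in that form. We prove its second claim in full for the program with the true labels. We then prove the first claim under additional hypotheses.

\paragraph{Related Work.}
Mixed linear regression is NP-hard in general \citep{YCS14}. \citet{SBG10} studied an $\ell_1$-penalized likelihood for the sparse case. Without noise, exact recovery was obtained by \citet{HJ16} with a convex program and by \citet{WP19} with a mixed integer program. The only proof we know of the theorem discussed here is the original one. It builds six families of dual variables, applies an inertia formula, and expands the sample incoherence matrix into four terms. It then infers global optimality from invexity \citep{H81}, which is the step that fails. The program was studied further by \citet{BSH23}.

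Several of our ideas are borrowed. Solving on the true support and checking the other coordinates is the witness method of \citet{W09}, which \citet{BH22} also use, with the same candidate vectors as ours. Entrywise comparison of sample and population covariances, and comparison of a minimizer with the truth, are standard for the Lasso \citep{GB09,BRT09}. Our counterexample adapts a known ambiguity of phase retrieval with random signs \citep[see][]{KL18}. Lemma~\ref{lem:half} is a form of the subset strong convexity of \citet{BJK15}, proved by the small-ball method \citep{M15,T15}.

\paragraph{Contribution.}
\begin{itemize}
\item \textbf{An Exact Lifting}: For any labels, the semidefinite program reduces to a problem in two vectors. No matrix dual variable is needed.
\item \textbf{A Short Proof}: The rank, support and error guarantees follow from this reduction and one scalar tail bound, with fewer samples than before.
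\item \textbf{Label Recovery}: We prove local and global guarantees directly, without invexity.
\item \textbf{Counterexamples}: We refute the original statement and show that our conditions on the design and on the margin cannot be omitted.
\end{itemize}

\section{Problem Setup}

Let $d\ge2$. The true labels are $t_i^*=1$ on $\calI_1$ and $t_i^*=-1$ on $\calI_2$, and $n_k=|\calI_k|$. We regard them as fixed; labels drawn independently of the attributes and the noise are covered by conditioning.

A variable $A$ is \emph{$\sigma$-sub-Gaussian} if $\E e^{\tau A}\le e^{\sigma^2\tau^2/2}$ for all real $\tau$. The $X_i$ are i.i.d.\ with covariance $H$, and $v^\T X_i$ is $\rho$-sub-Gaussian for every unit vector $v$. The $e_i$ are $\sigma_e$-sub-Gaussian and independent of each other and of the $X_i$. This is the meaning of $\sigma_e$ in the proofs of \citet{BH22}.

The vector $\beta_k^*$ has support $P_k$ of size $s_k\ge1$, and $\|\beta_k^*\|_1\le b_k$. Put $s=\max(s_1,s_2)$, $b=\max(b_1,b_2)$ and $L=2\sqrt{\log(nd)}$. The matrix $X$ has rows $X_i^\T$, the matrix $X_J$ keeps the rows in $J$, and $\widehat H_k=X_{\calI_k}^\T X_{\calI_k}/n_k$. For a matrix $A$, the vector of its entries is $A(:)$, and $\|A\|_\infty$ is its largest absolute row sum.

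\section{An Exact Relaxation}

Define
\[
S_i=\begin{bmatrix}X_i\\-y_i\end{bmatrix}\begin{bmatrix}X_i\\-y_i\end{bmatrix}^\T,
\qquad
M(\beta)=\begin{bmatrix}\beta\\1\end{bmatrix}\begin{bmatrix}\beta\\1\end{bmatrix}^\T .
\]
Then $\inner{S_i}{M(\beta)}=(y_i-X_i^\T\beta)^2$ and $\|M(\beta)(:)\|_1=(1+\|\beta\|_1)^2$.

\begin{definition}[The program of \citealp{BH22}]
Minimize
\begin{align}
\label{eq:F}
F(t,W,U)=\sum_{i=1}^n\Big(\frac{1+t_i}{2}\inner{S_i}{W}+\frac{1-t_i}{2}\inner{S_i}{U}\Big)+\lambda_1\|W(:)\|_1+\lambda_2\|U(:)\|_1
\end{align}
over $t\in[-1,1]^n$ and $W,U\succeq0$ with $W_{d+1,d+1}=U_{d+1,d+1}=1$. Here $\lambda_1,\lambda_2>0$.
\end{definition}

The sublevel sets are compact, so a minimizer exists. We call $(-t,U,W)$ the \emph{mirror image} of $(t,W,U)$. The two points have the same value when $\lambda_1=\lambda_2$.

\begin{lemma}
\label{lem:lift}
Let $W\succeq0$ have last column $(\beta,1)$. Then $W=M(\beta)+\left[\begin{smallmatrix}D&0\\0&0\end{smallmatrix}\right]$ with $D\succeq0$, and
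\[
\inner{S_i}{W}=(y_i-X_i^\T\beta)^2+X_i^\T DX_i,\qquad
\|W(:)\|_1\ge(1+\|\beta\|_1)^2+\sum_{j:\,\beta_j=0}D_{jj}.
\]
\end{lemma}
\begin{proof}
The matrix $D$ is the Schur complement of the corner entry, so $D\succeq0$, and the identity follows. Let $\zeta\in\{-1,0,1\}^{d+1}$ be the sign vector of $(\beta,1)$. The entries $W_{jl}$ with $\zeta_j\zeta_l\ne0$ contribute at least $\zeta^\T W\zeta\ge\zeta^\T M(\beta)\zeta=(1+\|\beta\|_1)^2$ to the norm. The other entries include $W_{jj}=D_{jj}$ for each $j$ with $\beta_j=0$.
\end{proof}

In particular, replacing $W$ by $M(\beta)$ never increases $F$, and the same holds for $U$.

\section{Main Results}

\subsection{Assumptions}

The first three assumptions are those of \citet{BH22}. Each is required for $k=1,2$.

\begin{assumption}[Identifiability]
\label{as:margin}
For some $\epsilon>0$, $(y_i-X_i^\T\beta_{3-k}^*)^2\ge e_i^2+2\epsilon$ for all $i\in\calI_k$.
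\end{assumption}

\begin{assumption}[Positive Definiteness]
\label{as:pd}
$H_{P_kP_k}\succeq C_{\min}I$ with $C_{\min}>0$.
\end{assumption}

\begin{assumption}[Mutual Incoherence]
\label{as:inc}
$\|H_{P_k^cP_k}H_{P_kP_k}^{-1}\|_\infty\le1-\xi$ with $\xi\in(0,1]$.
\end{assumption}

Assumption~\ref{as:margin} is a property of the realized sample. We do not condition on it; our probabilities bound the event that it holds and the conclusion fails. The next assumption is an addition, used only for global optimality.

\begin{assumption}[Small Ball and Class Sizes]
\label{as:sb}
There are $\kappa,\nu>0$ and $p<1/2$ such that $\prob(|X_i^\T v|<\kappa)\le p$ for every unit vector $v$, and $n_1,n_2\ge\nu n$.
\end{assumption}

\subsection{The Original Statement}

The theorem of \citet{BH22} assumes \ref{as:margin}--\ref{as:inc}, sample sizes $n_k=\Omega(s_k^3\log^2d)$, and
\begin{align}
\label{eq:lambda}
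\lambda_k\ge\frac{64\rho\sigma_e}{\xi}\sqrt{n_k\log d},\qquad k=1,2.
\end{align}
It asserts that the minimizer of $F$ has $t=t^*$ and
\begin{align}
\label{eq:claim}
W=M(\beta_1),\quad U=M(\beta_2),\quad \operatorname{supp}\beta_k\subseteq P_k,\quad
\|\beta_k-\beta_k^*\|_2\le\delta_k:=(2+b_k)\frac{2\lambda_k\sqrt{s_k}}{C_{\min}n_k}.
\end{align}

\begin{proposition}
\label{prop:false}
For every $d\ge2$ and $a\ge2$ there is a model that satisfies Assumptions~\ref{as:margin}--\ref{as:inc} surely, with $s_k=C_{\min}=\xi=\sigma_e=1$, $\rho=2$, $b_k=a$ and $\epsilon=2a(a-1)$, and has the following property. If \eqref{eq:lambda} holds and $\delta_1,\delta_2\le1/2$, then with probability at least $1-4/d$ no point with $t=t^*$ satisfying \eqref{eq:claim} minimizes $F$, and neither does its mirror image.
\end{proposition}

With equality in \eqref{eq:lambda}, the condition $\delta_k\le1/2$ holds for all large $n_k$. So neither more samples nor a larger margin rescues the statement. The proof is in Section~\ref{sec:counter}.

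\subsection{Main Theorem}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:pd} and~\ref{as:inc} and condition \eqref{eq:lambda} hold, and let
\begin{align}
\label{eq:n}
n_k\ge\Big(\frac{160\rho^2}{\xi C_{\min}}\Big)^2s_k^2\log d,\qquad k=1,2.
\end{align}
With probability at least $1-6/d$, the following statements are true.
\begin{enumerate}
\item \textup{(Parameters.)} $F(t^*,\cdot,\cdot)$ has a unique minimizer $(\widehat W,\widehat U)$, and it satisfies \eqref{eq:claim}.
\item \textup{(Labels, locally.)} Suppose that Assumption~\ref{as:margin} holds with
\[
\epsilon>\|e\|_\infty\,\omega+\omega^2/2,\qquad \omega=\rho L(\sqrt{s_1}\,\delta_1+\sqrt{s_2}\,\delta_2).
\]
Then $t^*$ is the unique minimizer of $F(\cdot,\widehat W,\widehat U)$, and $(t^*,\widehat W,\widehat U)$ is a strict local minimizer of $F$.
\item \textup{(Labels, globally.)} Suppose that Assumption~\ref{as:sb} holds, that $\lambda_1=\lambda_2=\lambda\ge2\log d$ and $n\ge K_0s\log d$, and that Assumption~\ref{as:margin} holds with
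\[
\epsilon\ge K_0\big(\|e\|_\infty^2+\Gamma+\Gamma^2\big),\qquad \Gamma=s(1+b)^2L\lambda/n .
\]
Here $K_0$ is a constant depending only on $\rho,\kappa,p,\nu$. Then the global minimizers of $F$ are exactly $(t^*,\widehat W,\widehat U)$ and its mirror image.
\end{enumerate}
\end{theorem}

To read the conditions, treat $b$ and the distributional parameters as constants, and take comparable class sizes and $\lambda_k$ of order $\sqrt{n\log d}$. Then $\omega$ and $\Gamma$ are $\calO(s\sqrt{\log d\,\log(nd)/n})$. They fall below any given constant once $n\ge Cs^2\log^2d$ with $C$ large. For bounded noise, part~2 therefore allows any fixed $\epsilon>0$, and part~3 allows any fixed $\epsilon\ge2K_0\|e\|_\infty^2$.

\section{Theoretical Analysis}

Parts 1 and 2 are deterministic consequences of the following lemma, which is proved in Appendix~\ref{app:conc}.

\begin{lemma}
\label{lem:conc}
If $n_1,n_2\ge4\log d$ and \eqref{eq:lambda} holds, then with probability at least $1-4/d$, for $k=1,2$,
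\[
\|X_{\calI_k}^\T e_{\calI_k}\|_\infty\le\frac{\xi\lambda_k}{4},\qquad
\|(\widehat H_k-H)(:)\|_\infty\le16\rho^2\sqrt{\frac{\log d}{n_k}},\qquad
\|X(:)\|_\infty\le\rho L .
\]
\end{lemma}

Since $C_{\min}\le\rho^2$, condition \eqref{eq:n} gives $n_k\ge4\log d$. We work on the event of the lemma throughout this section.

\subsection{Recovering the Parameters}

At $t=t^*$ the program splits into one problem for each class. We treat the first; the second is identical. In this subsection $X,y,e,n,P,s,b,\lambda,\beta^*$ and $\widehat H$ all refer to the first class, and the objective is $G(W)=\sum_{i\in\calI_1}\inner{S_i}{W}+\lambda\|W(:)\|_1$.

By \eqref{eq:n}, the entries of $\widehat H-H$ are at most $\eta=\xi C_{\min}/(10s)$ in absolute value. Hence $\widehat H_{PP}\succeq(C_{\min}-s\eta)I\succeq\frac12C_{\min}I$.

\paragraph{The error bound.}
Let $\hat\beta$ minimize $\|y-X\beta\|_2^2+\lambda(1+\|\beta\|_1)^2$ among vectors supported in $P$. Put $\Delta=\hat\beta-\beta^*$ and $\mu=\lambda(1+\|\hat\beta\|_1)\ge\lambda$. Define $z\in\real^d$ by
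\begin{align}
\label{eq:z}
\mu z=X^\T(y-X\hat\beta)=X^\T e-n\widehat H\Delta .
\end{align}
Optimality of $\hat\beta$ says that $\|z_P\|_\infty\le1$ and $z^\T\hat\beta=\|\hat\beta\|_1$. The inner product of \eqref{eq:z} with $\Delta$ gives
\[
\tfrac12nC_{\min}\|\Delta\|_2^2\le\tfrac14\lambda\|\Delta\|_1-\mu z^\T\Delta .
\]
The term $-\mu z^\T\Delta$ is at most $\mu\|\Delta\|_1$. It also equals $-\lambda(1+z^\T\beta^*)z^\T\Delta-\lambda(z^\T\Delta)^2$, so it is at most $\lambda(1+b)\|\Delta\|_1$. Since $\|\Delta\|_1\le\sqrt s\|\Delta\|_2$,
\begin{align}
\label{eq:err}
\|\Delta\|_2\le\frac{2\sqrt s}{nC_{\min}}\min\Big\{(2+b)\lambda,\ \frac54\mu\Big\}.
\end{align}
The first of these bounds is the one in \eqref{eq:claim}.

\paragraph{Coordinates outside the support.}
Let $g=X^\T e-n(\widehat H-H)\Delta$. The second bound in \eqref{eq:err} gives
\[
\|g\|_\infty\le\xi\lambda/4+n\eta\sqrt s\|\Delta\|_2\le\xi\mu/2 .
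\]
By \eqref{eq:z}, $\mu z-g=-nH\Delta$. As $\Delta$ is supported in $P$, we get $(\mu z-g)_{P^c}=H_{P^cP}H_{PP}^{-1}(\mu z-g)_P$. Therefore
\[
\|z_{P^c}\|_\infty\le\xi/2+(1-\xi)(1+\xi/2)=1-\xi^2/2<1 .
\]

\paragraph{Optimality, rank and uniqueness.}
Take any feasible $W$, with $\beta$ and $D$ as in Lemma~\ref{lem:lift}. Expand the squared loss at $\hat\beta$ using \eqref{eq:z}, and use $\lambda(1+\|\beta\|_1)^2-\lambda(1+\|\hat\beta\|_1)^2\ge2\mu(\|\beta\|_1-\|\hat\beta\|_1)$. The lemma then gives
\[
G(W)-G(M(\hat\beta))\ge2\mu\big(\|\beta\|_1-z^\T\beta\big)+\|X(\beta-\hat\beta)\|_2^2+\lambda\sum_{j:\,\beta_j=0}D_{jj}+n\inner{\widehat H}{D}.
\]
All four terms are nonnegative, so $M(\hat\beta)$ is a minimizer. If $W$ is also a minimizer, all four vanish. The first forces $\beta_{P^c}=0$. The second then forces $\beta=\hat\beta$, because $\widehat H_{PP}\succ0$. The third forces the semidefinite matrix $D$ to vanish outside $P\times P$, and the fourth then forces $D=0$. This proves part~1. \qed

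\subsection{Recovering the Labels Locally}

We return to the full sample. For a pair of vectors $(\beta_1,\beta_2)$, write
\[
w_i=|X_i^\T(\beta_1-\beta_1^*)|+|X_i^\T(\beta_2-\beta_2^*)| .
\]

\begin{lemma}
\label{lem:label}
Under Assumption~\ref{as:margin}, if $i\in\calI_k$ and $|e_i|w_i+w_i^2/2<\epsilon$, then $|y_i-X_i^\T\beta_k|<|y_i-X_i^\T\beta_{3-k}|$.
\end{lemma}
\begin{proof}
The hypotheses give $|y_i-X_i^\T\beta_{3-k}^*|>|e_i|+w_i$. Apply the triangle inequality.
\end{proof}

For the pair found in part~1 we have $w_i\le\omega$, because $\|X_i\|_\infty\le\rho L$. By Lemma~\ref{lem:label}, all the numbers $t_i^*\inner{S_i}{U-W}$ are positive at $(\widehat W,\widehat U)$, and hence in a neighborhood of it. For feasible $(W,U)$ in that neighborhood and any $t\in[-1,1]^n$,
\[
F(t,W,U)=F(t^*,W,U)+\frac12\sum_{i=1}^n|t_i-t_i^*|\;t_i^*\inner{S_i}{U-W}\ \ge\ F(t^*,\widehat W,\widehat U).
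\]
By part~1, equality holds only at $(t^*,\widehat W,\widehat U)$. This proves part~2. \qed

\subsection{Recovering the Labels Globally}

This subsection supplies the step that is missing from the original proof. Assumption~\ref{as:sb} enters only through the next lemma, which is proved in Appendix~\ref{app:half}.

\begin{lemma}
\label{lem:half}
Under Assumption~\ref{as:sb} there is $K=K(\rho,\kappa,p,\nu)\ge1$ such that, if $n\ge K\log d$, then with probability at least $1-2/d$,
\[
\|Xv\|_2^2+n\|v\|_2^2\le K\big(\|X_Jv\|_2^2+\|v\|_1^2\log d\big)
\]
for all $v\in\real^d$, both $k$, and all $J\subseteq\calI_k$ with $|J|\ge n_k/2$.
\end{lemma}

Set $K_0=256K^2(1+\rho^2)$ and work on this event as well. Then $\|e\|_\infty\le\sqrt\epsilon/(6K)$, so Lemma~\ref{lem:label} applies whenever $w_i\le\sqrt\epsilon$.

Let $(t,W,U)$ be a global minimizer, with last columns $(\beta_1,1)$ and $(\beta_2,1)$. Put $\ell_i=\min_k(y_i-X_i^\T\beta_k)^2$. Lemma~\ref{lem:lift} and comparison with $(t^*,M(\beta_1^*),M(\beta_2^*))$ give
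\begin{align}
\label{eq:basic}
\sum_i\ell_i+\lambda\sum_k(1+\|\beta_k\|_1)^2\ \le\ F^*:=\|e\|_2^2+\lambda\sum_k(1+\|\beta_k^*\|_1)^2 .
\end{align}
Note that $F^*\le2n(\|e\|_\infty^2+\Gamma)\le2n\epsilon/K_0$.

\paragraph{Matching vectors to classes.}
Suppose that one vector $\beta\in\{\beta_1,\beta_2\}$ attains $\ell_i$ on at least half of each class. Let $J\subseteq\calI_k$ be such a half, and let $v=\beta-\beta_k^*$. On $J$ we have $X_i^\T v=e_i-(y_i-X_i^\T\beta)$. Using $\lambda\ge2\log d$ and \eqref{eq:basic},
\[
\|X_Jv\|_2^2+\|v\|_1^2\log d\le2\sum_i\ell_i+2\|e\|_2^2+\lambda\|\beta\|_1^2+\lambda\|\beta_k^*\|_1^2\le4F^* .
\]
Lemma~\ref{lem:half} gives $\|X(\beta-\beta_k^*)\|_2^2\le4KF^*$ for both $k$. The pair $(\beta,\beta)$ thus has $\sum_iw_i^2\le16KF^*<n\epsilon$, so some $w_i<\sqrt\epsilon$. This contradicts Lemma~\ref{lem:label}, since the two residuals of that pair are equal.

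In each class, one of the two vectors attains $\ell_i$ at least half of the time. After passing to the mirror image if necessary, the set $J_k=\{i\in\calI_k:\ell_i=(y_i-X_i^\T\beta_k)^2\}$ therefore has size at least $n_k/2$ for both $k$.

\paragraph{Bounding the error.}
Let $\Delta_k=\beta_k-\beta_k^*$, let $u_i=X_i^\T\Delta_k$ for $i\in\calI_k$, and let $w_i$ now refer to $(\beta_1,\beta_2)$. On $J_k$ we have $\ell_i=e_i^2-2e_iu_i+u_i^2$. On $\calI_k\setminus J_k$, Lemma~\ref{lem:label} forces $w_i>\sqrt\epsilon\ge6K|e_i|$. As $|u_i|\le w_i$, there we have $\ell_i\ge0\ge e_i^2-2e_iu_i-w_i^2/(2K)$. Sum over $i$, use $\sum_iw_i^2\le2\sum_k\|X\Delta_k\|_2^2$, and apply Lemmas~\ref{lem:conc} and~\ref{lem:half} in turn:
\begin{align}
\sum_i\ell_i-\|e\|_2^2
&\ge\sum_k\Big(\|X_{J_k}\Delta_k\|_2^2-\frac1K\|X\Delta_k\|_2^2-\lambda\|\Delta_k\|_1\Big)\notag\\
&\ge\sum_k\Big(\frac nK\|\Delta_k\|_2^2-\|\Delta_k\|_1^2\log d-\lambda\|\Delta_k\|_1\Big).\label{eq:loss}
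\end{align}
Put $h_k=\|\beta_k\|_1-\|\beta_k^*\|_1$ and $x_k=2\sqrt s\|\Delta_k\|_2$. The triangle inequality on $P_k$ gives $\|\Delta_k\|_1\le h_k+x_k$. Since $\lambda\ge2\log d$ and $n\ge16Ks\log d$, it follows that
\begin{align*}
\|\Delta_k\|_1^2\log d&\le\lambda h_k^2+\frac{n}{8Ks}x_k^2,\\
(1+\|\beta_k\|_1)^2-(1+\|\beta_k^*\|_1)^2&=h_k^2+2(1+\|\beta_k^*\|_1)h_k\ge h_k^2+2\|\Delta_k\|_1-2(1+b)x_k .
\end{align*}
Insert these bounds and \eqref{eq:loss} into \eqref{eq:basic}, and then minimize over $x_k$:
\[
0\ge\sum_k\Big(\lambda\|\Delta_k\|_1+\frac{n}{8Ks}x_k^2-2\lambda(1+b)x_k\Big)
\ge\lambda\sum_k\|\Delta_k\|_1-\frac{16Ks\lambda^2(1+b)^2}{n}.
\]
Hence $w_i\le\rho L\sum_k\|\Delta_k\|_1\le16K\rho\Gamma\le\sqrt\epsilon$ for every $i$.

By Lemma~\ref{lem:label}, $t^*$ is the only minimizer of $F(\cdot,M(\beta_1),M(\beta_2))$. By Lemma~\ref{lem:lift}, the point $(t,M(\beta_1),M(\beta_2))$ is a global minimizer, so $t=t^*$. Part~1 now gives $(W,U)=(\widehat W,\widehat U)$. A minimizer exists and its mirror image has the same value, so part~3 follows. \qed

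\section{Counterexamples}
\label{sec:counter}

\paragraph{Proof of Proposition~\ref{prop:false}.}
Let all $R_{ij}$ and $e_i$ be independent uniform signs, and set
\[
X_i=(R_{i1},2R_{i2},R_{i3},\dots,R_{id}),\qquad \beta_1^*=-\beta_2^*=(a,0,\dots,0).
\]
Then $H=\operatorname{diag}(1,4,1,\dots,1)$, so $C_{\min}=\xi=1$, and we may take $\rho=2$. The residual against the wrong vector is $e_i\pm2a$. Thus Assumption~\ref{as:margin} always holds with $\epsilon=2a(a-1)$.

Now take $\beta_1'=-\beta_2'=(0,a/2,0,\dots,0)$ and $t_i'=t_i^*R_{i1}R_{i2}$. The fitted values $at_i'R_{i2}=at_i^*R_{i1}$ are the true means, so
\[
F(t',M(\beta_1'),M(\beta_2'))=n+(\lambda_1+\lambda_2)(1+a/2)^2 .
\]
Condition \eqref{eq:lambda} and $\delta_k\le1/2$ imply $n_k\ge4\log d$, so Lemma~\ref{lem:conc} applies. Consider a point with $t=t^*$ satisfying \eqref{eq:claim}. Its vectors differ from the true ones only in the first coordinate, and by at most $1/2$. Its squared loss is therefore at least $n-\sum_k\|X_{\calI_k}^\T e_{\calI_k}\|_\infty\ge n-(\lambda_1+\lambda_2)/4$. Its penalty is at least $(\lambda_1+\lambda_2)(a+1/2)^2$. Both bounds also hold for its mirror image, so both points have
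\begin{align}
\label{eq:lower}
F\ge n+(\lambda_1+\lambda_2)(a^2+a).
\end{align}
Since $a^2+a>(1+a/2)^2$ for $a\ge2$, neither is a minimizer. \qed

\paragraph{No other estimator succeeds.}
In this example, draw $t^*$ uniformly from $\{\pm1\}^n$. Then $t'$ is also uniform and independent of $(X,e)$. The model $(t',\beta_1',\beta_2')$ satisfies Assumptions~\ref{as:margin}--\ref{as:inc} and generates the same data, while $\prob(t'=\pm t^*)=2^{1-n}$. On one of the two models, any estimator thus misses the labels, even up to a swap, with probability at least $1/2-2^{-n}$. Assumption~\ref{as:sb} excludes the example because $\prob(2X_{i1}-X_{i2}=0)=1/2$.

\paragraph{Where invexity fails.}
The sufficiency theorem of \citet{H81} needs the objective and the constraints to be invex with the same kernel. Lemma~3.4 of \citet{BH22} checks only the objective. At a base point $\overline W$, its kernel has $W$-component $-\overline W$. For the constraint $1-W_{d+1,d+1}\le0$, the required inequality then reads $0\ge1$. No other kernel can work: in the example above, with equality in \eqref{eq:lambda} and $n_1=n_2$ large, part~2 gives a strict local minimizer that is not global.

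\paragraph{The margin conditions cannot be omitted.}
Condition \eqref{eq:lambda} allows $\lambda_k>\sum_i|y_i|\|X_i\|_\infty$. In that case $\widehat W=\widehat U=M(0)$ and all labelings tie, so part~2 needs a condition linking $\epsilon$ and $\lambda_k$. (A lower bound on $\epsilon$ also appears in the proof of Lemma~5.4 of \citet{BH22}, but not in their theorem.)

For part~3, replace $X_{i2},\dots,X_{id}$ in the example by independent standard Gaussians. For a unit vector $v$, the variable $X_i^\T v$ is $v_1R_{i1}$ plus an independent Gaussian of variance $1-v_1^2$. If this variance is at least $1/4$, the density of $X_i^\T v$ is at most $0.8$. Otherwise, $|X_i^\T v|<1/4$ requires the Gaussian to exceed one standard deviation in a prescribed direction. So the small-ball condition holds with $\kappa=1/4$ and $p=0.4$. Let $\lambda_1=\lambda_2$ be the least common value allowed by \eqref{eq:lambda}. For $n_1=n_2$, a large constant $a$ and all large $n$, every hypothesis of part~3 holds. That part is therefore not vacuous.

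Take instead $n_2=n/(8a^2)$ with $a\ge2$ an integer. The two vectors $(a\pm1,0,\dots,0)$ together fit the first class exactly, and they leave residuals of at most $2a$ on the second. They give $F\le n/2+o(n)$ as $n\to\infty$, while \eqref{eq:lower} still holds. Thus Assumption~\ref{as:sb} alone does not repair the theorem. The margin must also dominate the noise, by a factor that depends on the class proportions.

\section{Concluding Remarks}

The program of \citet{BH22} is a hard-assignment least squares problem with a squared $\ell_1$ penalty. Seen this way, its guarantees at the true labels have a short Lasso-type proof. Its global guarantee needs hypotheses that the original theorem lacks. We have not optimized $K_0$ or treated unequal regularizers in part~3, and we make no claim that the global minimizer can be computed efficiently.

\appendix

\section{Proof of Lemma~\ref{lem:conc}}
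\label{app:conc}

Let $A$ and $B$ be $1$-sub-Gaussian, possibly dependent. Integrating $\prob(|A|>x)\le2e^{-x^2/2}$ gives $\E A^{2m}\le2^{m+1}m!$. By Cauchy--Schwarz, $\E|AB|^m\le2^{m+1}m!$. For $|\tau|\le1/4$, it follows that
\[
\E e^{\tau AB}\le1+\tau\E[AB]+2\sum_{m\ge2}(2|\tau|)^m\le\exp\big(\tau\E[AB]+16\tau^2\big).
\]
For $N\ge4\log d$ independent such pairs, Markov's inequality with $\tau=\pm\frac12\sqrt{\log d/N}$ gives
\[
\prob\Big(\Big|\sum_{i=1}^N\big(A_iB_i-\E[A_iB_i]\big)\Big|>16\sqrt{N\log d}\Big)\le2d^{-4}.
\]
Apply this in each class to the pairs $(X_{ij}/\rho,\,e_i/\sigma_e)$ and $(X_{ij}/\rho,\,X_{il}/\rho)$. With \eqref{eq:lambda}, the first two bounds of the lemma fail with probability at most $4(d+d^2)d^{-4}\le3/d$. The third fails with probability at most $2nd\,e^{-L^2/2}=2/(nd)\le1/d$. \qed

\section{Proof of Lemma~\ref{lem:half}}
\label{app:half}

We use four textbook facts. See \citet{BLM13} for the first three and \citet{V18} for the last.
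\begin{enumerate}
\item[(a)] Symmetrization and contraction. For a bounded set $T$, a $1$-Lipschitz function $\psi$ and independent uniform signs $R_i$,
\[
\E\sup_{v\in T}\sum_i\big(\E\psi(X_i^\T v)-\psi(X_i^\T v)\big)\le2\,\E\sup_{v\in T}\sum_iR_iX_i^\T v .
\]
\item[(b)] The expected largest absolute value of $d$ variables, each $\sigma$-sub-Gaussian, is at most $\sigma\sqrt{2\log(2d)}$.
\item[(c)] If a function $Z$ of $N$ independent variables changes by at most $\kappa$ when one variable changes, then $\prob(Z>\E Z+x)\le e^{-2x^2/(N\kappa^2)}$.
\item[(d)] The unit sphere of $\real^m$ has a $1/4$-net of size at most $9^m$. The spectral norm of a matrix $A$ is at most twice the maximum of $u^\T Av$ over two such nets.
\end{enumerate}

\paragraph{Bounding $n\|v\|_2^2$.}
Put $q=1/2-p$ and $c=q\kappa\nu/(16\rho)$. Let $\psi(x)=\min(|x|,\kappa)$, and let $T$ be the set of unit vectors with $\|v\|_1\le c\sqrt{n/\log d}$. A unit vector outside $T$ satisfies $n\le c^{-2}\|v\|_1^2\log d$, so we need only treat $T$, and may assume that it is nonempty.

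Fix $k$, and let $Z$ be the supremum on the left of (a), with the sum taken over $\calI_k$. By (a) and (b),
\[
\E Z\le2c\sqrt{n/\log d}\;\rho\sqrt{2n_k\log(2d)}\le4c\rho n\le q\kappa n_k/4 .
\]
If $n\ge16\log d/(\nu q^2)$, then (c) gives $Z\le q\kappa n_k/2$ with probability at least $1-d^{-2}$. We have $\E\psi(X_i^\T v)\ge(1-p)\kappa$ and $\psi\le\kappa$. So for all $v\in T$ and all $J\subseteq\calI_k$ with $|J|\ge n_k/2$,
\[
\sqrt{n_k}\,\|X_Jv\|_2\ge\sum_{i\in J}\psi(X_i^\T v)\ge(1-p)\kappa n_k-Z-\kappa n_k/2\ge q\kappa n_k/2 .
\]
By homogeneity, every $v\in\real^d$ satisfies
\begin{align}
\label{eq:low}
n\|v\|_2^2\le\frac{4}{\nu q^2\kappa^2}\|X_Jv\|_2^2+c^{-2}\|v\|_1^2\log d .
\end{align}

\paragraph{Bounding $\|Xv\|_2$.}
Let $m=\lceil n/\log d\rceil\le2n/\log d$. Take nets as in (d) in $\real^n$ and in every coordinate subspace of $\real^d$ of dimension $\min(m,d)$. There are at most $9^n(9d)^m\le e^{13n}$ pairs $(u,v)$ of net points. Each $u^\T Xv$ is $\rho$-sub-Gaussian, so it exceeds $6\rho\sqrt n$ with probability at most $e^{-18n}$. With probability at least $1-e^{-5n}$, we thus have $\|Xv\|_2\le12\rho\sqrt n\|v\|_2$ for all $m$-sparse $v$.

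As in \citet{CRT06}, split an arbitrary $v$ into blocks of $m$ coordinates, in decreasing order of magnitude. The $\ell_2$ norm of each block after the first is at most $m^{-1/2}$ times the $\ell_1$ norm of the preceding block. Hence
\[
\|Xv\|_2\le12\rho\big(\sqrt n\,\|v\|_2+\sqrt{\log d}\,\|v\|_1\big).
\]
Squaring and using \eqref{eq:low} proves the lemma for a suitable $K$. The total failure probability is at most $2d^{-2}+e^{-5n}\le2/d$. \qed

\end{document}
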